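\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Intermittent Status Updating with Feedback: A Short Proof of Threshold Optimality for Average Peak AoI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a node that spends each energy recharge either on producing a new status update or on one attempt to send its stored update over an erasure channel with perfect feedback. Recharge times are exponential, sensing times are i.i.d.\ with finite mean, and each attempt takes a fixed time. Ozel and Rafiee showed by dynamic programming that, among renewal policies, average peak age of information (AoI) is minimized by sending an update only while its age is below a threshold. They also expressed the minimum in terms of that threshold. We give a short proof of their full theorem that uses no dynamic programming. The mean time spent on attempts between two deliveries does not depend on the policy, and the remaining cost is handled by a one-line inequality from the classical house-hunting problem. The proof also identifies the optimal threshold as the root of an explicit scalar equation.
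\end{abstract}

\section{Introduction}

Age of Information (AoI) is the time since the newest update held by a receiver was generated \cite{kaul,survey}. Its value just before a delivery is called the peak AoI \cite{costa}.

In this paper, we revisit the \textit{intermittent status updating} problem of Ozel and Rafiee \cite{OR}, in which one recharge pays for either a sensing/computing (S/C) operation or a transmission (Tx) attempt. Their main result \cite[Theorem 1]{OR} says that, with perfect feedback, an age threshold rule minimizes average peak AoI among renewal policies. Their proof, which is the only earlier one we know, introduces a cost-to-go function and its Bellman equation. It locates the region where discarding is optimal by working backward from large ages, and then appeals to the optimality criterion of optimal stopping theory. The threshold is described through the unknown optimal cost and is found by simulation.

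The closest predecessor of \cite{OR} is \cite{ozel}, which treats a channel without erasures by a Bellman argument and obtains the erasure-free case of our threshold equation. Reference \cite{champati} uses a Markov decision process (MDP) to show that a fixed preemption threshold is optimal for peak AoI among randomized threshold policies. More recently, \cite{banerjee} uses a constrained MDP to study resampling against retransmission for time-average AoI in slotted time. Our tool comes from a different line of work, the house-hunting problem, where i.i.d.\ offers are inspected at a cost until one is accepted \cite{robbins,FK}. The equation that defines our threshold is the reservation value equation of that problem; see also \cite{weitzman}. Bounding the accepted offer by a sum of positive parts is a classical device there, and trading each inspection cost for such a positive part is the amortization argument of Kleinberg, Waggoner and Weyl \cite{KWW}.

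Our contribution is the reduction that makes this argument apply to retransmissions. We attach a single number to each update: the age at which its successful attempt would begin if it were never discarded. We also count attempts across all updates between two deliveries, which makes their mean duration a constant. After these two steps, individual retransmission decisions no longer appear in the objective. The proof is self-contained and uses no result from the works above.

Section II describes the model. Section III contains the theorem, its proof and some by-products. Section IV gives a numerical example, and Section V concludes.

\section{The Model}

We use the feedback model of \cite{OR}. The node alternates between recharging and performing one non-preemptive operation. Recharge times are exponential with rate $\lambda>0$. An S/C operation takes a random time $C\geq 0$, with any distribution such that $\E[C]<\infty$, and replaces the stored update with a new one. The age of an update is counted from the start of its S/C operation. A Tx attempt takes a fixed time $D\geq0$ and is erased with probability $p_e\in[0,1)$. All recharge times, S/C times and erasures are independent.

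The node learns the outcome of each attempt when the attempt ends. The first recharge after a delivery is used for S/C. After every other recharge, the node either sends the stored update or discards it by starting S/C.

We call the interval between two deliveries a \textit{cycle}. Let $Y_i$ be the length of the cycle that ends with the $i$th delivery, and let $S_i$ be the age of that update on delivery. The average peak AoI is
\begin{align}\label{paoi}
\E[\Delta^p]=\lim_{n\to\infty}\frac1n\sum_{i=1}^{n}(S_i+Y_{i+1}).
\end{align}

\section{Minimizing Average Peak AoI with Feedback}

As in \cite{OR}, we optimize over \textbf{renewal policies}. Such a policy applies the same rule afresh in each cycle, and the rule may use everything observed so far in the cycle as well as independent randomization. The pairs $(Y_i,S_i)$ are then i.i.d., so $\E[\Delta^p]=\E[Y]+\E[S]$ for a generic cycle. If the cycle fails to end with positive probability, then $\E[Y]=\infty$ and the cost is infinite.

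A cycle begins with a recharge $I_0$. For its $k$th update, let $M_k=C_k+I_k$ be the S/C time plus the following recharge. Let $h_{jk}\in\{0,1\}$ indicate that attempt $j$ on this update succeeds, and let $I_{jk}$ be the recharge that follows if it fails. We draw these variables in advance for all $j,k\geq1$, whether or not the policy uses them, and define
\begin{align}\label{Z}
Z_k=M_k+\sum_{j=1}^{G_k-1}(D+I_{jk}),
\end{align}
where $G_k=\min\{j:h_{jk}=1\}$. Thus $Z_k$ is the age at which update $k$ would begin its successful attempt if it were never discarded. The pairs $(M_k,Z_k)$ are i.i.d.\ and do not depend on the policy. We write $(M,Z)$ for a generic pair.

If $N$ is the index of the delivered update, then
\begin{align}\label{YS}
Y=U+\sum_{k=1}^{N}M_k,\qquad S=Z_N+D,
\end{align}
where $U$ is the total duration of $I_0$, all attempts in the cycle, and the recharges after failed attempts. The following is \cite[Theorem 1]{OR}, with the threshold made explicit.

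\begin{Theorem}\label{thm}
In the model of Section II, the equation
\begin{align}\label{W}
\E[(W_{th}-Z)^+]=\E[C]+\frac1\lambda,
\end{align}
where $x^+=\max\{x,0\}$, has a unique finite solution $W_{th}$. Among renewal policies, $\E[\Delta^p]$ is minimized by the rule that sends the stored update whenever its age is below $W_{th}$ and discards it otherwise. The minimum is
\begin{align*}
\Delta^*=\frac{D}{1-p_e}+W_{th}+D+\frac{1}{(1-p_e)\lambda}.
\end{align*}
\end{Theorem}

\begin{Proof}
The function $\varphi(w)=\E[(w-Z)^+]$ is continuous, vanishes for $w\leq0$, is strictly increasing where it is positive, and tends to infinity. Hence (\ref{W}) has a unique solution. Now fix any policy whose cycle ends almost surely.

\textit{Cost of attempts.} Number the attempts of the cycle in time order, across updates. An $\ell$th attempt occurs exactly when the first $\ell-1$ fail, which has probability $p_e^{\ell-1}$. Charge to it its duration $D$ and the recharge after attempt $\ell-1$ (or $I_0$ if $\ell=1$), whose mean given those failures is $1/\lambda$. The charges add up to $U$, so
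\begin{align}\label{U}
\E[U]=\sum_{\ell\geq1}p_e^{\ell-1}\Big(D+\frac1\lambda\Big)=\frac{D+1/\lambda}{1-p_e}.
\end{align}

\textit{Lower bound.} The event $\{N\geq k\}$ is decided before update $k$ is started, so it is independent of $(M_k,Z_k)$. By (\ref{W}), the nonnegative variables $M_k\mathbf{1}_{\{N\geq k\}}$ and $(W_{th}-Z_k)^+\mathbf{1}_{\{N\geq k\}}$ therefore have the same mean. Summing over $k$ and using (\ref{YS}),
\begin{align}\label{key}
\E[\Delta^p]=D+\E[U]+\E\Big[Z_N+\sum_{k=1}^{N}(W_{th}-Z_k)^+\Big].
\end{align}
The quantity in the last brackets is at least
\[
Z_N+(W_{th}-Z_N)^+\geq W_{th}.
\]
With (\ref{U}), this gives $\E[\Delta^p]\geq\Delta^*$.

\textit{Equality.} The ages at which update $k$ would begin attempts $1,\dots,G_k$ increase to $Z_k$. So, once it starts this update, the threshold rule delivers it exactly when $Z_k<W_{th}$. Hence $N$ is the first $k$ with $Z_k<W_{th}$, which has finite mean because (\ref{W}) forces $\Pr(Z<W_{th})>0$. The terms with $k<N$ in (\ref{key}) vanish, and the quantity in brackets equals $Z_N+(W_{th}-Z_N)=W_{th}$.
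\end{Proof}

The next two subsections record by-products, which are not needed for the theorem.

\subsection{Uniqueness and History Dependence}

Subtracting $\Delta^*$ from (\ref{key}) gives the exact loss of a policy whose cycle ends almost surely:
\begin{align*}
\E[\Delta^p]-\Delta^*=\E\Big[(Z_N-W_{th})^++\sum_{k<N}(W_{th}-Z_k)^+\Big].
\end{align*}
Suppose the node is deciding whether to make attempt $j$ on update $k$. Whichever action it takes, $h_{jk}=1$ with conditional probability $1-p_e>0$, and in that case $Z_k$ equals the current age. So the loss is positive if, with positive probability, the policy sends at an age above $W_{th}$ or discards at an age below $W_{th}$. Ties have probability zero, since each age contains the independent exponential term $I_k$. The optimal renewal policy is therefore unique up to null events.

Memory of earlier cycles does not help either. The history before a cycle is independent of that cycle's variables, so in the proof it acts as part of the randomization. Hence $\E[Y_i+S_i]\geq\Delta^*$ for every $i$, under any causal policy whose cycles all end almost surely. Dropping $S_1$ and $Y_{n+1}$ from the sum in (\ref{paoi}), we get
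\[
\frac1n\,\E\Big[\sum_{i=1}^n(S_i+Y_{i+1})\Big]\geq\frac{n-1}{n}\,\Delta^*,\qquad n\geq1.
\]

\subsection{Evaluating Threshold Based Retransmission}

Take any finite threshold $w$ with $\Pr(Z<w)>0$. Then $N$ is the first $k$ with $Z_k<w$, so $\E[N]=1/\Pr(Z<w)$ and $\E[Z_N]=w-\varphi(w)/\Pr(Z<w)$. The independence used in the proof gives $\E[\sum_{k\leq N}M_k]=\E[N]\E[M]$. By (\ref{YS}) and (\ref{U}),
\begin{align}\label{anyw}
\E[\Delta^p]=D+\frac{D+1/\lambda}{1-p_e}+w+\frac{\E[M]-\varphi(w)}{\Pr(Z<w)}.
\end{align}
The last term vanishes exactly at $w=W_{th}$.

To compute $\varphi$, condition on $G_k=g$. Then $Z_k$ is $C_k+(g-1)D$ plus an independent Erlang variable of order $g$ and rate $\lambda$. Therefore
\begin{align}\label{phi}
\varphi(w)=(1-p_e)\sum_{g\geq1}p_e^{g-1}\E\big[\psi_g(w-C-(g-1)D)\big],
\end{align}
where $\psi_g$ is the integral of the Erlang distribution function. That is, $\psi_g(x)=0$ for $x\leq0$, and for $x>0$,
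\[
\psi_g(x)=x-\frac g\lambda+\frac{e^{-\lambda x}}{\lambda}\sum_{i=0}^{g-1}(g-i)\frac{(\lambda x)^i}{i!}.
\]
Also, $\Pr(Z<w)=\varphi'(w)$. When $D>0$, the sum in (\ref{phi}) has only finitely many nonzero terms.

\section{Numerical Results}

We illustrate (\ref{W}) with a setting from \cite{OR}: $\lambda=D=1$, $p_e=0.2$, and $C$ equal to $1$ or $20$ with probabilities $15/19$ and $4/19$. Here $\E[M]=6$ and $\E[U]=\E[Z\mid C=1]=2.5$. For $w\leq20$, only $C=1$ contributes to $\varphi$, so
\[
\varphi(w)=\tfrac{15}{19}\big(w-2.5+r(w)\big),
\]
where $r(w)=\E[(Z-w)^+\mid C=1]$. Equation (\ref{W}) becomes $W_{th}=10.1-r(W_{th})$. The Erlang sums above give $r(w)\approx0.005$ near $w=10.1$. Hence $W_{th}\approx10.095$ and $\Delta^*\approx13.595$. For comparison, a node that never discards has $N=1$ and average peak AoI $D+\E[U]+\E[M]+\E[Z]=16$.

\section{Conclusions}

We gave a short proof of the theorem of Ozel and Rafiee that, with perfect feedback, an age threshold rule minimizes average peak AoI among renewal policies for intermittent status updating. Identity (\ref{key}) writes the cost of a policy as a constant plus the mean of a random variable. That variable is never below $W_{th}$, and it equals $W_{th}$ under the threshold rule. This gives the optimal rule and the optimal value together, with the threshold determined by (\ref{W}).

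\end{document}
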